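\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{hyperref}

\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{KRT}{Kleene's Recursion Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{examplenonum}{Example}

\newcommand*{\N}{\mathbb{N}}
\newcommand*{\CalL}{\mathcal{L}}
\newcommand*{\CalS}{\mathcal{S}}
\newcommand*{\CalF}{\mathcal{F}}
\newcommand*{\Inf}{\mathbf{Inf}}
\newcommand*{\Ex}{\mathbf{Ex}}
\newcommand*{\Conv}{\mathbf{Conv}}
\newcommand*{\SemConv}{\mathbf{SemConv}}
\newcommand*{\Caut}{\mathbf{Caut}}
\newcommand*{\NU}{\mathbf{NU}}
\newcommand*{\SNU}{\mathbf{SNU}}
\newcommand*{\Dec}{\mathbf{Dec}}
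\newcommand*{\SDec}{\mathbf{SDec}}
\newcommand*{\WMon}{\mathbf{WMon}}
\newcommand*{\Mon}{\mathbf{Mon}}
\newcommand*{\Comp}{\mathrm{Cons}}
\newcommand*{\ps}{\mathrm{pos}}
\newcommand*{\ngt}{\mathrm{neg}}
\newcommand*{\ind}{\mathrm{ind}}
\newcommand*{\inseg}{\sqsubseteq}

\title[Learning from Informant]{Learning from Informant:\\
A Counterexample and a Short Proof of the Corrected Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The main theorem of Aschenbach, Kötzing and Seidel on explanatory learning from
\emph{informant} asserts that six learning restrictions cost no learning power,
and that monotonic and cautious learning are incomparable. We show that the
theorem is false as stated. One collection of recursive languages is learnable,
but not \emph{conservatively}, not \emph{strongly decisively} and not
\emph{strongly non-U-shapedly}.

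\smallskip
All other assertions of the theorem are true, and we give a short self-contained
proof of them. The same argument proves the entire theorem for collections of
infinite languages. For arbitrary collections it proves the entire theorem once
mind changes are read as changes of the conjectured language.
\end{abstract}

\maketitle

\section{Introduction}

\emph{Inductive inference} asks which collections of formal languages an
algorithm can identify from a growing supply of examples. In learning from
\emph{informant}, which goes back to \cite{Gol67}, every natural number is
eventually presented with a label saying whether it belongs to the target
language. After each example the learner conjectures a program for enumerating
the target. It \emph{$\Ex$-learns} the target if from some point on it repeats one
correct program. A \emph{learning restriction} limits the way in which the learner
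may get there. For instance, a \emph{conservative} learner must keep its program
as long as the enumerated set agrees with the data.

\begin{examplenonum}
Take all finite sets, together with the infinite sets $L$ such that $\min(L)$ is a
program for $L$ and no two consecutive numbers above $\min(L)$ are missing from
$L$. A learner can conjecture the program $\min(L)$ until it sees two such
missing numbers, and from then on conjecture the finite set of positive examples.

This learner is not conservative. When it switches, the abandoned program may
enumerate exactly the finite target, only very slowly. We will see that every
learner for this collection sometimes abandons a correct program.
\end{examplenonum}

\subsection{Our Contributions}

The main theorem of Aschenbach, Kötzing and Seidel
\cite[Theorem~4.6]{AKS18}\footnote{This is Theorem~24 in the consecutively
numbered version of that paper.} states that
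\begin{equation}\label{eq:claim}
[\Inf\delta\Ex]=[\Inf\Ex]
\end{equation}
for each $\delta\in\{\Conv,\SDec,\SNU,\WMon,\Dec,\NU\}$, and that $[\Inf\Mon\Ex]$
and $[\Inf\Caut\Ex]$ are incomparable. The notation is recalled in
Section~\ref{sec:setting}. All six equalities are derived there from the claim
$[\Inf\Conv\SDec\Ex]=[\Inf\Ex]$, see \cite[Proposition~4.3]{AKS18}.

Our aim was a simpler proof of this theorem. \emph{No proof at full strength
exists, because the theorem is false.} With the definitions of \cite{AKS18}
unchanged, we decide each of its assertions.

\begin{enumerate}[label=\arabic*.]
\item Equation~\eqref{eq:claim} fails for $\Conv$, $\SDec$ and $\SNU$
(Proposition~\ref{prop:counter}). Remark~\ref{rem:gap} locates the invalid step
of the earlier proof.
\item Equation~\eqref{eq:claim} holds for $\WMon$, $\Dec$ and $\NU$. For
collections of infinite languages it holds for all six restrictions
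simultaneously (Proposition~\ref{prop:positive}).
\item The incomparability holds (Proposition~\ref{prop:moncaut}).
\end{enumerate}

The second item needs a new proof, since the earlier one passes through a false
statement. Ours rests on one search along a decidable tree and on one rule: adopt
a hypothesis of the simulated learner only on a positive datum. The new learner
never runs any of its hypotheses. The padding, the syntactically decisive normal
form and the bookkeeping of enumeration times in \cite{AKS18} are not needed, and
conservativeness and decisiveness follow from one observation.

\subsection{More Connections to Prior Research}

The closest earlier work is \cite{AKS18}. From it we take the idea of enumerating
only a part of a hypothesis on which the simulated learner keeps its mind. This is
a form of \emph{poisoning}, a technique used for learning from positive data in
\cite{CK10} and \cite{KP16}. The two families in Proposition~\ref{prop:moncaut}
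and the arguments for them are also from \cite{AKS18}. We include them for
completeness. The reductions in Lemma~\ref{lem:strings} are standard, see
\cite{Gol67}, \cite{KP16} and \cite{AKS18}.

Our counterexample is modelled on the non-union theorem in \cite{BB75}, which
joins the self-describing functions with the functions of finite support. That
union is not learnable at all. The condition on missing numbers makes ours
learnable, so a different diagonalization is required.

When learning from positive data only, strong non-U-shapedness is no restriction
by \cite{CM11}, while decisiveness is one by \cite{BCMSW08}. Our results show that
for informant both answers are reversed.

For behaviorally correct learning from informant, weak monotonicity is shown to be
no restriction in \cite{Moh22}. That work quotes the theorem of \cite{AKS18} as
established, and we know of no earlier correction.

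\subsection{Outline}

Section~\ref{sec:setting} contains the definitions and reduces learning to binary
strings. Section~\ref{sec:map} gives the counterexample and the positive results,
which are collected in Theorem~\ref{thm:main}. Section~\ref{sec:conv}, which is
not needed for that theorem, reuses the counterexample to separate $\Conv$ from
$\SNU$.

\section{Informant Learning}
\label{sec:setting}

Fix an acceptable numbering $(W_e)_{e\in\N}$ of the recursively enumerable subsets
of $\N$, called \emph{languages}. Let $W_e^t$ be the finite part of $W_e$
enumerated within $t$ steps, and let $\ind(F)$ be a canonical index for the finite
set $F$. Besides s-m-n, we use only the following result, see \cite{Rog67}.

\begin{KRT}
For every uniformly recursively enumerable family $(L_e)_{e\in\N}$ there is an $e$
with $W_e=L_e$.
\end{KRT}

\subsection{Learners and Learning Success Criteria}

An \emph{informant} for $L$ is a sequence $I\colon\N\to\N\times\{0,1\}$ with range
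$(L\times\{1\})\cup((\N\setminus L)\times\{0\})$. Its first $t$ entries form
$I[t]$. For a finite sequence $\xi$ of labeled numbers, $\ps(\xi)$ and $\ngt(\xi)$
are the sets of numbers labeled $1$ and $0$, respectively. A set $A$ is
\emph{consistent} with $\xi$, written $\Comp(\xi,A)$, if $\ps(\xi)\subseteq A$ and
$\ngt(\xi)\cap A=\varnothing$.

\begin{definition}
A \emph{learner} is a partial computable function $M$ from finite sequences of
labeled numbers to $\N$. It \emph{$\Ex$-learns} $L$ from an informant $I$ for $L$
if all hypotheses $h_t=M(I[t])$ are defined and they converge to an index for $L$.
\end{definition}

\begin{definition}
\label{def:restrictions}
In this situation $M$ obeys a restriction below on $I$ if its condition holds for
all $r\leq s\leq t$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\small
\begin{tabular}{lll}
$\Conv$ & conservative & $\Comp(I[t],W_{h_s})\Rightarrow h_s=h_t$\\
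$\SDec$ & strongly decisive & $W_{h_r}=W_{h_t}\Rightarrow h_r=h_s$\\
$\SNU$ & strongly non-U-shaped & $W_{h_r}=W_{h_t}=L\Rightarrow h_r=h_s$\\[1ex]
$\SemConv$ & semantically conservative
  & $\Comp(I[t],W_{h_s})\Rightarrow W_{h_s}=W_{h_t}$\\
$\Dec$ & decisive & $W_{h_r}=W_{h_t}\Rightarrow W_{h_r}=W_{h_s}$\\
$\NU$ & non-U-shaped & $W_{h_r}=W_{h_t}=L\Rightarrow W_{h_r}=W_{h_s}$\\[1ex]
$\WMon$ & weakly monotonic
  & $\Comp(I[t],W_{h_s})\Rightarrow W_{h_s}\subseteq W_{h_t}$\\
$\Mon$ & monotonic & $W_{h_s}\cap L\subseteq W_{h_t}\cap L$\\
$\Caut$ & cautious & $\neg(W_{h_t}\subsetneq W_{h_s})$
\end{tabular}
\end{center}
For a possibly empty list $\delta$ of restrictions, $[\Inf\delta\Ex]$ consists of
the collections $\CalL$ for which one learner $\Ex$-learns every $L\in\CalL$ from
every informant for $L$, obeying $\delta$ on all these informants.
\end{definition}

All of these are as in \cite{AKS18}, except for $\SemConv$, which is from
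\cite{KSS17}. Each of $\Conv$ and $\SDec$ implies $\SNU$. For $\Conv$ the reason
is that a correct hypothesis is consistent with all data. Further, $\SemConv$
implies $\WMon$, and $\Dec$ implies $\NU$.

\subsection{Canonical Informant and Totality}

The \emph{canonical} informant presents $0,1,2,\ldots$ in this order. We identify
its initial segments with binary \emph{strings}, and write $A[n]$ for the first
$n$ bits of the characteristic sequence of a set $A$. The empty string is
$\varepsilon$ and the prefix relation is $\inseg$. We write $\sigma\inseg A$ if
$\sigma=A[|\sigma|]$, that is, if $A$ is consistent with $\sigma$. A \emph{string
learner} is a total computable function from strings to $\N$. It is judged on
canonical informants only.

\begin{lemma}
\label{lem:strings}
\begin{enumerate}
\item Every $\CalL\in[\Inf\Ex]$ is $\Ex$-learned by a string learner.
\item If a string learner $\Ex$-learns $\CalL$ obeying a list $\delta$ of
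restrictions, then $\CalL\in[\Inf\delta\Ex]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On input $\sigma$, run a learner for $\CalL$ for $|\sigma|$ steps on each
prefix of $\sigma$. Output its value on the longest prefix on which it halts, or
$0$ if there is none. Along any $L\in\CalL$ the length of this prefix tends to
infinity.

(ii) Let $N$ be the string learner. On input $\xi$, output $N(\ps(\xi)[\ell])$,
where $\ell$ is the least number not occurring in $\xi$. On an informant $I$ for
$L\in\CalL$ the hypothesis at time $t$ is $N(L[\ell_t])$, with $(\ell_t)_t$
non-decreasing and unbounded. So convergence is preserved. Every set consistent
with $I[t]$ is consistent with $L[\ell_t]$. Hence each condition of
Definition~\ref{def:restrictions} at times $r\leq s\leq t$ follows from the same
condition for $N$ at times $\ell_r\leq\ell_s\leq\ell_t$.
\end{proof}

\section{Relations between the Learning Success Criteria}
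\label{sec:map}

\subsection{Strongly Non-U-Shaped Learning}

Let $\CalS$ be the collection of all non-empty recursive sets $L$ such that
$L=W_{\min(L)}$ and the characteristic sequence of $L$ does not contain the block
$100$.

A strongly non-U-shaped learner for the finite sets reveals, by changing its mind,
which finite sets its hypothesis is \emph{not}. Suppose we have verified in this
way that a hypothesis is none of the sets between two finite sets $P\subseteq P'$,
and we see it enumerate all of $P$. Then it must have an element outside $P'$. We
can safely wait for that element and keep it out of the target.

\begin{proposition}
\label{prop:counter}
The collection of recursive languages
$\CalL=\CalS\cup\{F\subseteq\N\mid F\text{ finite}\}$ satisfies
\[
\CalL\in[\Inf\Ex]\setminus[\Inf\SNU\Ex].
\]
\end{proposition}

\begin{proof}
The string learner
\begin{equation}\label{eq:easy}
\rho\mapsto
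\begin{cases}
\min(\ps(\rho)), &\text{if $\rho$ contains a $1$ but no block $100$};\\
\ind(\ps(\rho)), &\text{otherwise}
\end{cases}
\end{equation}
$\Ex$-learns $\CalL$, so $\CalL\in[\Inf\Ex]$ by Lemma~\ref{lem:strings}.

Suppose $N$ $\Ex$-learns $\CalL$ and obeys $\SNU$. Every string is a prefix of a
finite set, so $N$ is defined on all strings. Call a finite set $F$ with
$\sigma\inseg F$ \emph{rejected at $\sigma$} if $N(F[n])\neq N(\sigma)$ for some
$n\geq|\sigma|$. This property is semi-decidable, and for all such $\sigma$ and
$F$ we have
\begin{equation}\label{eq:reject}
F\text{ is rejected at }\sigma\quad\Longleftrightarrow\quad W_{N(\sigma)}\neq F.
\end{equation}
Indeed, $N$ learns $F$, so it must abandon a wrong hypothesis, and by $\SNU$ it
cannot abandon a correct one.

\medskip
\emph{Construction.}
Given $e$, we write down a binary sequence. We begin with $0^e1$ and continue in
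stages. At the start of a stage the string $\sigma$ written so far ends in $1$.
For this stage put
\[
h=N(\sigma),\qquad P_k=\ps(\sigma1^k),\qquad
\CalF_k=\{F\mid P_1\subseteq F\subseteq P_k\}.
\]
Each $\CalF_k$ is a finite collection of finite sets with prefix $\sigma$, and
$\CalF_0=\varnothing$. The stage runs in rounds $k=0,1,2,\ldots$. When round $k$
starts, $\sigma1^k$ has been written and every member of $\CalF_k$ is rejected at
$\sigma$. We search in parallel for a verification of the following two
semi-decidable conditions, and act on the first one verified.

\begin{enumerate}[label=(\Alph*)]
\item \emph{There is an $x\in W_h\setminus P_k$.}

If $x\geq|\sigma|+k$, extend the string to $\sigma1^{x-|\sigma|}01$. Otherwise
position $x$ already carries a $0$, and we append a $1$. In both cases the stage
ends.

\item \emph{$P_1\not\subseteq W_h^k$, and every member of $\CalF_{k+1}$ is
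rejected at $\sigma$.}

Append a $1$. If $N(\sigma1^{k+1})\neq h$, the stage ends. Otherwise go to round
$k+1$.
\end{enumerate}

\emph{Every round terminates.}
Suppose (A) is false, so $W_h\subseteq P_k$. By \eqref{eq:reject} we have
$W_h\notin\CalF_k$, and therefore $P_1\not\subseteq W_h$. Thus every member of
$\CalF_{k+1}$ differs from $W_h$ and is rejected at $\sigma$ by
\eqref{eq:reject}. So (B) is true.

Each round writes at least one bit. We therefore obtain the characteristic
sequence of a set $L_e$, computably in $e$. We have $\min(L_e)=e$, and every $0$
after position $e$ is followed by a $1$. By the Recursion Theorem fix $e$ with
$W_e=L_e$. Then $L_e\in\CalS$, so $N$ converges on $L_e$ to a correct index.

\medskip
\emph{Contradiction.}
Suppose some stage never ends. Then the sequence is $\sigma111\ldots$, and $N$
converges on it to $h$. Condition (B) holds in every round, so the finite set
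$P_1\subseteq L_e$ is not contained in $W_h$. Thus $h$ is wrong, which is
impossible.

So all stages end, and one of them starts after $N$ has converged. It cannot end
by (A), which yields an $x\in W_h\setminus L_e$. It cannot end by (B), which
requires a mind change on $L_e$. This is a contradiction.
\end{proof}

\begin{remark}
\label{rem:gap}
The proof of \cite[Proposition~4.3]{AKS18} breaks in its last display, in the
verification of conservativeness. Write $A$ and $W$ for the finite sets called
$A^{t_0+1}_{L[t']}$ and $W^{t_0}_{M(L[t'])}$ there. It has been shown that
$L[t+1]\inseg A$ and that $A$ is an initial subset of $W$, meaning that it
consists of the smallest elements of $W$. The display combines these facts to
$L[t+1]\inseg W$. This does not follow, as $L=A=\{0\}$, $W=\{0,1\}$ and $t=1$
show. The inference is valid when $L[t+1]$ ends in $1$, which motivates the
construction below.
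\end{remark}

\subsection{Conservative and Decisive Learning}

Fix a string learner $M$. For a string $\sigma$, consider the decidable set
\[
T_\sigma=\{\tau\mid\sigma\inseg\tau\text{ and }M(\rho)=M(\sigma)
\text{ whenever }\sigma\inseg\rho\inseg\tau\}
\]
of extensions along which $M$ keeps its hypothesis. It contains $\sigma$, and if
$\sigma\inseg\rho\inseg\tau\in T_\sigma$, then $\rho\in T_\sigma$. We replace
$W_{M(\sigma)}$ by a set that can leave $T_\sigma$ only after its last element.

\begin{lemma}
\label{lem:trim}
From $\sigma$ one can compute an index $v(\sigma)$ for a set $V_\sigma$ with the
following properties.
\begin{enumerate}
\item $\sigma\inseg V_\sigma$.
\item If $\sigma\inseg\rho\inseg V_\sigma$ and $\rho\notin T_\sigma$, then $\rho$
ends in $0$ and $V_\sigma=\ps(\rho)$.
\item If $W_{M(\sigma)}[n]\in T_\sigma$ for all $n\geq|\sigma|$, then
$V_\sigma=W_{M(\sigma)}$.
\end{enumerate}
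\end{lemma}

\begin{proof}
Let $e=M(\sigma)$ and $\tau_0=\sigma$. Given $\tau_i$, search for a string
$\tau_{i+1}\in T_\sigma$ satisfying the semi-decidable condition
\[
\ps(\tau_i)\cup W_e^i\;\subseteq\;\ps(\tau_{i+1})\;\subseteq\;W_e,
\]
and take the first one found. Let $V_\sigma$ be the union of the finite or
infinite increasing chain of sets $\ps(\tau_i)$. By s-m-n we obtain $v$.

(i) Every $\tau_i$ extends $\sigma$.

(ii) If the conclusion fails, some $\rho'$ with $\rho\inseg\rho'\inseg V_\sigma$
ends in $1$. Choose $i$ with $\ps(\rho')\subseteq\ps(\tau_i)$. The final $1$ of
$\rho'$ gives $|\tau_i|\geq|\rho'|$, and then $\ps(\tau_i)\subseteq V_\sigma$
gives $\rho'\inseg\tau_i$. Hence $\rho\in T_\sigma$, a contradiction.

(iii) Here $\ps(\tau_0)\subseteq W_e$, and in each search every sufficiently long
prefix of $W_e$ qualifies. So all $\tau_i$ exist, and
$W_e^i\subseteq V_\sigma\subseteq W_e$ for all $i$.
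\end{proof}

\begin{proposition}
\label{prop:positive}
Let $\CalL\in[\Inf\Ex]$. Then $\CalL\in[\Inf\Dec\SemConv\Ex]$. If all members of
$\CalL$ are infinite, then also $\CalL\in[\Inf\Conv\SDec\Ex]$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:strings} we may work with string learners. Let $M$ be one that
$\Ex$-learns $\CalL$. Below, (i)--(iii) refer to Lemma~\ref{lem:trim}. Define the
\emph{anchor} $c(\rho)\inseg\rho$ by $c(\varepsilon)=\varepsilon$ and, for a bit
$b$,
\[
c(\rho b)=
\begin{cases}
\rho b, &\text{if } b=1\text{ and }\rho b\notin T_{c(\rho)};\\
c(\rho), &\text{otherwise.}
\end{cases}
\]
The learner $N$ for infinite languages and the learner $N'$ for the general case
are
\[
N(\rho)=v(c(\rho)),\qquad
N'(\rho)=
\begin{cases}
v(c(\rho)), &\text{if }\rho\in T_{c(\rho)};\\
\ind(\ps(\rho)), &\text{otherwise.}
\end{cases}
\]

\emph{Convergence.}
Let $L\in\CalL$. Once the anchor is a prefix of $L$ on which $M$ has converged, it
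never moves again. So along $L$ it reaches a final value $\sigma$. If
$L[n]\in T_\sigma$ for all $n\geq|\sigma|$, then $W_{M(\sigma)}=L$. Both learners
then converge to $v(\sigma)$, which is correct by (iii). Otherwise, for all large
$n$ the string $L[n]$ lies outside $T_\sigma$, and it ends in $0$ because the
anchor does not move. Then $L$ is finite and $N'$ converges to $\ind(L)$.

\medskip
\emph{Restrictions.}
Let a \emph{change} mean a change of index in the case of $N$, and a change of the
conjectured language in the case of $N'$. We claim:
\begin{itemize}
\item[$(*)$] At a change from $\rho$ to $\rho b$, the new language is consistent
with $\rho b$ and the old language is not.
\end{itemize}
Let $\sigma=c(\rho)$. If the anchor moves, then $b=1$ and the new language is
$V_{\rho b}$, which is consistent by (i). The old one is $V_\sigma$, which is
inconsistent by (ii), or $\ps(\rho)$, which lacks $|\rho|$. If the anchor stays,
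only $N'$ can change, and only when $\rho b\notin T_\sigma$ and $b=0$. The new
language is then $\ps(\rho)$, which is consistent. The old one differs from it, so
it is $V_\sigma$ and is inconsistent by (ii). This proves $(*)$.

Now let $(h_t)_t$ be the hypotheses of either learner on $L$, and suppose there is
a change between times $r<t$. Let the first such change lead from $L[u-1]$ to
$L[u]$. By $(*)$, $W_{h_r}$ is inconsistent with $L[u]$. By $(*)$ for the last
such change, $W_{h_t}$ is consistent with $L[u]$. Consequently, if
$\Comp(L[t],W_{h_r})$ or $W_{h_r}=W_{h_t}$, then there is no change between $r$
and $t$. For $N$ this is $\Conv$ and $\SDec$. For $N'$ it is $\SemConv$ and
$\Dec$.
\end{proof}

\subsection{Completing the Corrected Theorem}

It remains to compare monotonic and cautious learning. Here the argument of
\cite{AKS18} is sound.

\begin{proposition}
\label{prop:moncaut}
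Neither of $[\Inf\Mon\Ex]$ and $[\Inf\Caut\Ex]$ contains the other. Both
differences contain uniformly decidable collections of infinite languages.
\end{proposition}

\begin{proof}
The co-finite sets are learned by conjecturing on $\rho$ an index for
$\N\setminus\ngt(\rho)$, computed from the set $\ngt(\rho)$. Every conjecture
contains the target, so this learner is monotonic. Any learner for the co-finite
sets conjectures $\N$ on some $1^n$. This string is a prefix of
$\N\setminus\{n\}$, on which the learner is therefore not cautious.

Next let $J(X)=\{2x\mid x\in X\}\cup\{2x+1\mid x\notin X\}$, and consider the sets
$J(X)$ with $X$ finite or $X=\N$. They are learned by conjecturing $J(\N)$ until
$\ps(\rho)$ contains an odd number, and $J(\{x\mid2x\in\ps(\rho)\})$ afterwards,
using one index per set. No $J(X)$ is a proper subset of another, so this learner
is cautious. Any learner for the collection conjectures $J(\N)$ on some
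$J(\N)[2a]$. With $X=\{x\mid x<a\}$, it conjectures $J(X)$ on $J(X)[2b]$ for some
$b>a$. Both strings are prefixes of the target $J(X\cup\{b\})$. Its element $2b$
lies in the earlier conjecture and not in the later one, so the learner is not
monotonic.

In both cases Lemma~\ref{lem:strings}(ii) extends the string learner to all
informants.
\end{proof}

\begin{theorem}
\label{thm:main}
\begin{enumerate}
\item For $\delta\in\{\Conv,\SDec,\SNU\}$ we have
\[[\Inf\delta\Ex]\subsetneq[\Inf\Ex].\]
\item For $\delta\in\{\SemConv,\WMon,\Dec,\NU\}$ we have
\[[\Inf\delta\Ex]=[\Inf\Ex].\]
\item Every collection of infinite languages in $[\Inf\Ex]$ has a learner obeying
all restrictions named in (i) and (ii).
\item $[\Inf\Mon\Ex]$ and $[\Inf\Caut\Ex]$ are incomparable, already on
collections of infinite languages.
\end{enumerate}
\end{theorem}

\begin{proof}
By the implications noted after Definition~\ref{def:restrictions},
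Proposition~\ref{prop:counter} gives (i) and Proposition~\ref{prop:positive} gives
(ii). The latter also gives (iii), as $\Conv$ implies $\SemConv$ and $\SDec$
implies $\Dec$. Part (iv) is Proposition~\ref{prop:moncaut}.
\end{proof}

\section{Outperforming Conservative Learning}
\label{sec:conv}

The three restrictions in Theorem~\ref{thm:main}(i) are not all equivalent either.
To see this, we remove the finite sets on which the learner \eqref{eq:easy} can
abandon a correct index.

\begin{proposition}
The collection
$\CalL'=\CalS\cup\{F\mid F\text{ finite},\ F\neq\varnothing,\ F\neq W_{\min(F)}\}$
satisfies
\[
\CalL'\in[\Inf\SNU\Ex]\setminus[\Inf\Conv\Ex].
\]
\end{proposition}

\begin{proof}
On a finite $F\in\CalL'$ the index $\min(F)$ is wrong. So on $\CalL'$ the learner
\eqref{eq:easy} never abandons a correct index, and
Lemma~\ref{lem:strings}(ii) gives $\CalL'\in[\Inf\SNU\Ex]$.

Suppose $N$ learns $\CalL'$ conservatively. Every string is a prefix of two
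distinct finite sets with the same minimum, and hence of a member of $\CalL'$. So
$N$ is defined and conservative on all strings. Thus ``$\Rightarrow$'' in
\eqref{eq:reject} holds for all finite $F$, while ``$\Leftarrow$'' holds for
$F\in\CalL'$.

Run the construction of Proposition~\ref{prop:counter}. By the Recursion Theorem
choose $e$ such that $W_e$ is the set of positions at which a $1$ is ever written.
Suppose round $k$ of some stage does not terminate. Then $W_e=P_k$ and (A) is
false, so $P_1\not\subseteq W_h$ as before. The members of $\CalF_k$ are already
rejected. Those of $\CalF_{k+1}\setminus\CalF_k$ have minimum $e$ and differ from
$W_e$, so they lie in $\CalL'$. They also differ from $W_h$, so they are rejected.
Hence (B) is true and the round does terminate. We again obtain $L_e\in\CalS$ and
the same contradiction.
\end{proof}

\section{Further Research}

Theorem~\ref{thm:main} decides every assertion of \cite[Theorem~4.6]{AKS18}, but
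it reopens comparisons which that theorem appeared to settle. We have not
determined whether $[\Inf\SDec\Ex]=[\Inf\SNU\Ex]$, how $\SDec$ relates to $\Conv$,
or whether monotonic or cautious learners can always be replaced by conservative
ones. By Theorem~\ref{thm:main}(iii), any collection witnessing a separation in
these questions must contain finite languages.

\end{document}
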